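# Sharp settling times of mirror-ascent primal-dual dynamics for strongly convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case speed of the projection-free primal-dual dynamics of Ni, Qiu and Xiao, whose inequality multipliers follow mirror ascent. The problems are strongly convex, may contain a nonsmooth composite term, and obey fixed bounds on their data and Slater margin. The initial state has size at most $R$, with inequality multipliers at least $1/R$. The worst-case time to reach and keep primal accuracy $\varepsilon$ is shown to be $\Theta(R^{3/2}\varepsilon^{-2})$, against $\Theta(R+\varepsilon^{-2})$ for the projected dynamics. The lower bound uses three variables, two inequalities and one equality. It holds for every mirror map on the inequality multipliers, separable or not. If there is no equality constraint and no composite term, the best mirror map saves a factor of exact order $\sqrt R$. The upper bounds need no strict complementarity, Lipschitz gradient or separation of time scales. Finally, the exponential convergence asserted for this dynamics is false. Under the original assumptions, with positive initial multipliers, the error is $o(t^{-1/2})$, and the exponent $1/2$ cannot be increased.

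## 1. INTRODUCTION

Primal-dual dynamics solve a constrained problem by descending a Lagrangian in the decision variable and ascending it in the multipliers [1]. A nonsmooth composite term can be absorbed into the proximal augmented Lagrangian (PAL) of Dhingra et al. [7]. Inequality multipliers must also stay nonnegative. This is classically enforced by a projection, which makes the vector field discontinuous [6, 8]. Ni, Qiu and Xiao [12] use instead the mirror ascent law $\dot\lambda_i=\lambda_i g_i(x)/(1+\eta_i\lambda_i)$. They assert exponential convergence for strongly convex problems under the linear independence constraint qualification (LICQ) and a smoothness condition on the composite term.

Exponential estimates are known for other multiplier laws. Qu and Li [13] prove global exponential stability of a max-based law for smooth strongly convex objectives and affine constraints of full row rank. Tang et al. [15] obtain semi-global exponential stability for convex constraints and show that the global property can fail. For a Fischer-Burmeister law with affine constraints, Liu and Hu [10] characterize the global property by the constraint geometry. These negative results exclude an exponential estimate, but do not identify the sharp estimate that replaces it.

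Less is known for mirror ascent. Azizian et al. [2] find the local rates of Bregman methods, including the rate $1/t$ of the entropy at degenerate boundary points. They require strong monotonicity at the solution in all variables, which a Lagrangian lacks. In matrix games, Cai et al. [5] show that optimistic multiplicative weights has no uniform last-iterate rate, because it does not forget old payoffs; see also [9]. The idea that accumulated history delays convergence is taken from [5], and is known in control as integrator windup. It turns out that strong convexity in the primal variable alone restores a uniform rate, and that the cost of windup can then be found up to constants.

The paper makes three contributions.

- Firstly, under strong convexity and a quantitative Slater condition, the dynamics of [12] is shown to settle in time $O(R^{3/2}\varepsilon^{-2})$ (Theorem 4.3). We know of no earlier last-iterate rate for it that is uniform over such a class.
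- Secondly, a matching lower bound is proved for every mirror map on the inequality multipliers, with or without a proportional term, when the other equations are kept (Theorem 4.7). Under projection, the costs of a distant start and of high accuracy add. Under mirror ascent they multiply (Theorem 4.8).
- Lastly, for every exponent above $1/2$, a fixed problem satisfying all assumptions of [12] is given on which the error decays more slowly than that power of $1/t$ (Theorem 5.1).

Sections 2 and 3 fix the tools and the problem class. Section 4 proves the matching bounds, Section 5 gives the example, and Section 6 concludes.

## 2. PRELIMINARIES

The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the vector of ones. If $F$ is differentiable and $\alpha$-strongly convex with minimizer $\xi$, then
$$\|x-\xi\|\le\frac{\|\nabla F(x)\|}{\alpha},\qquad \frac\alpha2\|x-\xi\|^2\le F(x)-F(\xi)\le\frac{\|\nabla F(x)\|^2}{2\alpha}.\tag{2.1}$$
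If $\mathcal L(x,y)$ is differentiable, $\alpha$-strongly convex in $x$ and concave in $y$, then the increments $\Delta$ between any two points satisfy
$$\Delta x^\top\Delta\nabla_x\mathcal L-\Delta y^\top\Delta\nabla_y\mathcal L\ge\alpha\|\Delta x\|^2.\tag{2.2}$$

For a closed proper convex $\varphi$, the Moreau envelope $\varphi_\mu(v)=\min_w\{\varphi(w)+\|w-v\|^2/(2\mu)\}$ is convex and has a $1/\mu$-Lipschitz gradient. If $d\in\partial\varphi(v)$, then $\|\nabla\varphi_\mu(v)\|\le\|d\|$ and $0\le\varphi(v)-\varphi_\mu(v)\le\mu\|d\|^2/2$.

A *mirror map* is a closed strictly convex function $\psi$ whose domain has the open positive orthant as its interior, and which is differentiable on that orthant. Its conjugate $\psi^*$ is continuously differentiable on the interior of $\operatorname{dom}\psi^*$. Moreover, $\lambda=\nabla\psi^*(v)$ if and only if $v\in\partial\psi(\lambda)$ [14, Theorems 23.5, 25.5, 26.1, 26.3].

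## 3. PROBLEM FORMULATION

The problem studied is
$$\text{minimize } f(x)+\varphi(Tx)\quad\text{subject to } g(x)\le0,\quad h(x)=0.\tag{3.1}$$
Here $g=(g_1,\dots,g_r)$, the map $h$ is affine with linear part $B$, the matrix $T$ is arbitrary, and $\varphi$ is closed, proper and convex. Fix $\alpha,\gamma>0$ and a nondecreasing function $L:[0,\infty)\to[1,\infty)$.

**Assumption 1.** The function $f$ is $\alpha$-strongly convex, each $g_i$ is convex, and all of them are continuously differentiable.

**Assumption 2.** There is a point $x^\circ$ such that:

1. $g_i(x^\circ)\le-\gamma$ for all $i$, $h(x^\circ)=0$, and $BB^\top\succeq\gamma^2I$;
2. $\|\nabla f(x)\|$, $\|\nabla g_i(x)\|$ and $|g_i(x)|$ are at most $L(\|x-x^\circ\|)$ for all $x$;
3. $\|B\|,\|T\|\le L(0)$, and $|\varphi(v)|\le L(0)$ whenever $\|v-Tx^\circ\|\le\gamma$.

These problems form the class $\mathcal C(\alpha,\gamma,L,r)$. Each has a unique solution $x^*$. LICQ implies Slater's condition and full row rank of $B$, and Assumption 2 of [12] makes $\varphi$ finite. Hence every problem covered by [12, Theorem 4.5] belongs to such a class.

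The lower bounds use the class $\mathcal C_0$ given by $\alpha=1$, $\gamma=1/2$, $L(\rho)=3(1+\rho)^2$ and $r=2$. Its subclass $\mathcal C_0'$ consists of the problems with $\varphi=0$ and no equality constraint.

## 4. OPTIMIZATION DYNAMICS AND SETTLING TIME ANALYSIS

### 4.1. The multiplier laws

Fix $\mu>0$ and write $y=(\lambda,\nu,\omega)$, with $\lambda\ge0$. The PAL is
$$\mathcal L(x,y)=f(x)+\lambda^\top g(x)+\nu^\top h(x)+\min_v\Big\{\varphi(v)+\omega^\top(Tx-v)+\frac{\|Tx-v\|^2}{2\mu}\Big\}.\tag{4.1}$$
The minimum equals $\varphi_\mu(Tx+\mu\omega)-\mu\|\omega\|^2/2$. Thus $\mathcal L$ is continuously differentiable, $\alpha$-strongly convex in $x$ and concave in $y$.

Slater's condition provides a Kuhn-Tucker vector $y^*$ for (3.1) written with the constraint $Tx=v$ [14, Theorem 28.2]. With $\mathcal L^*$ the optimal value, it follows that $\mathcal L(x^*,y)\le\mathcal L^*\le\mathcal L(x,y^*)$ for all $x$ and $y$.

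All dynamics below share the equations
$$\dot x=-\nabla_x\mathcal L,\qquad\dot\nu=h(x),\qquad\dot\omega=\nabla_\omega\mathcal L.\tag{4.2}$$
When $\varphi=0$, the variable $\omega$ does not affect the others and is omitted. The law of [12] is
$$\dot\lambda_i=m_i(\lambda_i)g_i(x),\qquad m_i(s)=\frac{s}{1+\eta_is}.\tag{4.3}$$
There $\eta_i>0$; here $\eta_i=0$ is allowed too. The projected law is
$$\dot\lambda_i=g_i(x)\ \text{ if }\lambda_i>0,\qquad\dot\lambda_i=\max\{g_i(x),0\}\ \text{ if }\lambda_i=0.\tag{4.4}$$
Its trajectories are locally Lipschitz and satisfy the equations almost everywhere [4, 6].

A *mirror law* is given by a mirror map $\psi$ and a proportional gain $k\ge0$:
$$\dot u=g(x),\qquad\lambda=\nabla\psi^*(u+kg(x)),\qquad u(0)=\nabla\psi(\lambda^0).\tag{4.5}$$
It is defined while $u$ and $u+kg(x)$ stay in the interior of $\operatorname{dom}\psi^*$. The law (4.3) is the case $k=0$ and $\psi=\sum_i(\lambda_i\ln\lambda_i-\lambda_i+\eta_i\lambda_i^2/2)$. The entropy with $k>0$ gives the multiplier estimate of the exponential method of multipliers [16]. For (4.3) and (4.4), put $\lambda^0=\lambda(0)$.

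For $R\ge1$, let $\mathcal B_R$ be the set of initial states with
$$\|x(0)-x^\circ\|,\ \|\nu(0)\|,\ \|\omega(0)\|\le R,\qquad 1/R\le\lambda_i^0\le R.$$
The *settling time* of a trajectory is
$$\tau(\varepsilon)=\inf\{t\ge0:\ \|x(s)-x^*\|\le\varepsilon\text{ for all }s\ge t\}.$$
It is infinite if no such $t$ exists or if the trajectory ceases to exist.

### 4.2. Upper bounds

In this subsection, $C$ and $c$ denote positive constants depending only on the class, $\mu$ and $\eta$. We normalize $x^\circ=0$ and $f(0)=0$. Subgradients of $\varphi$ at $0$ have norm at most $2L(0)/\gamma$, so $|\varphi_\mu(0)|$ and $\|\nabla\varphi_\mu(0)\|$ are at most $C$.

The first lemma adapts the use of a Slater point to bound multipliers, as in [11].

**Lemma 4.1.** *Under Assumptions 1 and 2, every trajectory of (4.2) with (4.3) or (4.4) starting in $\mathcal B_R$ extends to all $t\ge0$. There is $t_1\le CR$ such that*
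$$\|(x(t),y(t))\|\le C\quad(t\ge t_1),\qquad\int_0^{t_1}\|x\|\,dt\le CR^{3/2}.$$
*Also, $\|(x^*,y^*)\|\le C$.*

**Proof:** Put $a=-\delta B^\top\nu/\sqrt{1+\|\nu\|^2}$. Then $\|a\|\le\delta L(0)$ and $\|\dot a\|\le\delta L(0)^2\|x\|$. Choose $\delta>0$, depending only on the class, so that
$$\|a\|\le1,\qquad g_i(a)\le-\gamma/2,\qquad\|Ta\|\le\gamma/2,\qquad\delta L(0)^2\le\alpha/4.$$
Define
$$U=\tfrac12\|x-a\|^2+\sum_i\big(\lambda_i+\tfrac12\eta_i\lambda_i^2\big)+\tfrac12\|\nu\|^2+\tfrac12\|\omega\|^2.$$
For (4.4), replace the sum by $\|\lambda\|^2/2$. In both cases the derivative of this term is $\lambda^\top g(x)$. By convexity and concavity,
$$\dot U=-(x-a)^\top(\nabla_x\mathcal L+\dot a)+y^\top\nabla_y\mathcal L\le\mathcal L(a,y)-\mathcal L(x,0)+\tfrac\alpha4(\|x\|^2+\|x\|).$$

We have $\mathcal L(x,0)\ge\frac\alpha2\|x\|^2-C\|x\|-C$ and $\nu^\top Ba\le-\delta\gamma^2(\|\nu\|-1)$. Take $v=Ta+\gamma\omega/(2\|\omega\|)$ in (4.1), or $v=Ta$ if $\omega=0$. This gives $\mathcal L(a,y)\le C-c\|y\|$. Therefore
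$$\dot U\le C-c(\|x\|^2+\|y\|).\tag{4.6}$$

Since $\sqrt U\le C(1+\|x\|^2+\|y\|)$, it follows that $\dot U\le C-c\sqrt U$. So trajectories are bounded and global. As $U(0)\le CR^2$, we have $U\le C$ after a time $t_1\le CR$. Integrating (4.6) gives $\int_0^{t_1}\|x\|^2dt\le CR^2$, and the Cauchy-Schwarz inequality gives the integral bound. Finally, (4.6) also applies to the equilibrium $(x^*,y^*)$, which is therefore bounded by $C$. ∎

For (4.3), define the Bregman distance
$$V(y)=\sum_i\Big[\lambda_i^*\ln\frac{\lambda_i^*}{\lambda_i}-\lambda_i^*+\lambda_i+\frac{\eta_i}2(\lambda_i-\lambda_i^*)^2\Big]+\tfrac12\|\nu-\nu^*\|^2+\tfrac12\|\omega-\omega^*\|^2,$$
with $0\ln0=0$. It is finite along trajectories, because $\ln\lambda_i+\eta_i\lambda_i$ has derivative $g_i(x)$. For (4.4), let $V=\|y-y^*\|^2/2$. In both cases $V\ge0$ and
$$\dot V\le(y-y^*)^\top\nabla_y\mathcal L\le\mathcal L(x,y)-\mathcal L^*,\qquad\frac d{dt}\Big(V+\tfrac12\|x-x^*\|^2\Big)\le-\frac\alpha2\|x-x^*\|^2.\tag{4.7}$$

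These standard inequalities control time averages. For a pointwise bound we combine the dual gap, used for exact dual ascent in [3], with a Krasovskii function, used for the projected law in [8]. Under (4.3) neither need be monotone, but a weighted sum of them is monotone once it is small.

**Lemma 4.2.** *Under Assumptions 1 and 2, consider a trajectory as in Lemma 4.1 and any $t_1$ after which $\|(x,y)\|\le C$. Put $W=1+V(y(t_1))$. Then $\tau(\varepsilon)\le t_1+CW\varepsilon^{-2}$ for $0<\varepsilon\le1$, and $\|x(t)-x^*\|=o(t^{-1/2})$.*

**Proof:** All times below are at least $t_1$. Let $\xi(y)$ minimize $\mathcal L(\cdot,y)$, and set
$$D=\mathcal L^*-\mathcal L(\xi(y),y)\ge0,\qquad Q=\dot y^\top\nabla_y\mathcal L,\qquad E=\tfrac12(\|\dot x\|^2+Q).$$
For (4.3), $Q=\sum_im_ig_i^2+\|\dot\nu\|^2+\|\dot\omega\|^2$. For (4.4), $Q=\|\dot y\|^2$. In both cases $\|\dot y\|^2\le CQ$.

The quantities $\mathcal L(x,y)$, $\mathcal L(x^*,y)$ and $\dot x$ are bounded by $C$, and so is $\xi(y)$ by (2.1). On this bounded region, $\nabla_y\mathcal L$ is $C$-Lipschitz in $x$. Applying (2.1) at $x$ and at $x^*$ gives
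$$\|x-x^*\|\le\|\dot x\|/\alpha+\sqrt{2D/\alpha}.\tag{4.8}$$

(1) We first show that
$$\int_{t_1}^\infty(D+E)\,dt\le CW.\tag{4.9}$$
By (4.7), $\int\|x-x^*\|^2\le CW$. Next,
$$Q\le\frac d{dt}\mathcal L(x^*,y)+C\sqrt Q\,\|x-x^*\|,$$
so Young's inequality gives $\int Q\le CW$. The identity $\frac d{dt}\mathcal L(x,y)=Q-\|\dot x\|^2$ then gives $\int\|\dot x\|^2\le CW$. Finally, (4.7) and (2.1) give $\dot V\le-D+\|\dot x\|^2/(2\alpha)$. This proves (4.9).

(2) We next estimate $\dot D$. The function $D$ is locally Lipschitz in time, since $\xi(y)$ is bounded. The nonnegative function $s\mapsto\mathcal L(\xi(y(t)),y(s))-\mathcal L(\xi(y(s)),y(s))$ vanishes at $s=t$. Hence, almost everywhere,
$$\dot D=-\dot y^\top\nabla_y\mathcal L(\xi(y),y)\le-Q+C\sqrt Q\,\|\dot x\|\le-\tfrac12Q+C_1\|\dot x\|^2.\tag{4.10}$$

(3) We now estimate $E$ without using second derivatives of the data. Consider (4.3) and put $G(t)=\nabla_y\mathcal L(x(t),y(t))$. Let $\Delta$ denote the increment over a time step $\delta$. By (2.2),
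$$\frac d{dt}\tfrac12\|\Delta x\|^2\le-\alpha\|\Delta x\|^2-\Delta y^\top\Delta G.$$
Integrate over $[s,t]$, divide by $\delta^2$ and let $\delta\to0$. Dominated convergence applies, because $x,y$ are $C^1$ and $G$ is locally Lipschitz. The last product tends almost everywhere to
$$\dot y^\top\dot G=\tfrac12\dot Q-\tfrac12\sum_im_i'm_ig_i^3.$$
Here $0<m_i'\le1$. Feasibility of $x^*$ gives the one-sided bound $g_i(x)\le C\|x-x^*\|$. Consequently
$$E(t)-E(s)\le\int_s^t\big(-\alpha\|\dot x\|^2+C\|x-x^*\|\,Q\big).\tag{4.11}$$

For (4.4), write $\dot\lambda=g+\pi$, where $\pi\ge0$ and $\pi^\top\lambda=0$. Then $\Delta\lambda^\top\Delta\pi\le0$, so $\frac d{dt}\frac12\|\Delta(x,y)\|^2\le-\alpha\|\Delta x\|^2$. The same limit gives (4.11) without its last term, for $s,t$ outside a null set.

(4) Put $\Phi=D+(C_1/\alpha)E$. For (4.3), this function is continuous. By (4.8), (4.10) and (4.11),
$$\Phi(t)-\Phi(s)\le\int_s^t\big(-\tfrac12+C\sqrt\Phi\big)Q.$$
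Thus $\Phi$ is nonincreasing after any time at which it is below a suitable constant $c$. By (4.9), such a time $t_2\le t_1+CW$ exists. For (4.4), $\Phi$ is nonincreasing outside a null set, and we take $t_2=t_1$.

Monotonicity and (4.9) give $\Phi(t)\le CW/(t-t_2)$ and $t\Phi(t)\to0$, outside that null set. By (4.8), $\|x-x^*\|^2\le C\Phi$. Continuity of $x$ completes the proof. ∎

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, let the initial state lie in $\mathcal B_R$, and let $0<\varepsilon\le1$.*

1. *For the law (4.3), $\tau(\varepsilon)\le CR^{3/2}\varepsilon^{-2}$.*
2. *For (4.3) with $\eta=0$, $\varphi=0$ and no equality constraint, $\tau(\varepsilon)\le CR\varepsilon^{-2}$.*
3. *For the projected law (4.4), $\tau(\varepsilon)\le C(R+\varepsilon^{-2})$.*

*In each case, $\|x(t)-x^*\|=o(t^{-1/2})$.*

**Proof:** Convexity gives $g_i(x)\ge-C(1+\|x\|)$. Integrating $\frac d{dt}(\ln\lambda_i+\eta_i\lambda_i)=g_i$ and using $\lambda_i(t_1)\le C$, we obtain
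$$W\le C\Big(1+\ln R+t_1+\int_0^{t_1}\|x\|\,dt\Big).$$
By Lemma 4.1, this is at most $CR^{3/2}$.

In the second case, $U=\frac12\|x\|^2+\sum_i\lambda_i$, so (4.6) gives $U\le C+CR^2e^{-ct}$. We may then take $t_1=C\ln(2R)$, which gives $W\le CR$. In the third case, $W\le C$ because $y(t_1)$ and $y^*$ are bounded. Lemma 4.2 now gives all the claims. ∎

### 4.3. A lower bound for every mirror law

Let $0<\varepsilon\le1/200$ and $\beta=100\varepsilon$. Let $\theta$ be a $C^\infty$ concave nondecreasing function with $\theta(p)=p$ for $p\le1$ and $\theta\le3$. With $x=(p,q,z)$, $\varphi=0$ and $T=I$, consider
$$f=\tfrac12\|x\|^2+2p,\qquad g_1=z^2-\theta(p),\qquad g_2=-p+\beta q+\beta^2,\qquad h=-z.\tag{4.12}$$
This problem lies in $\mathcal C_0$, with $x^\circ=(1,0,0)$. Its solution is $x^*=(0,-\beta,0)$, with $\lambda^*=\mathbf1$ and $\nu^*=0$. LICQ and strict complementarity hold. Deleting $h$ gives a problem in $\mathcal C_0'$ with the same $x^*$ and $\lambda^*$.

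The equations (4.2) become
$$\dot p=-p-2+\lambda_1\theta'(p)+\lambda_2,\quad\dot q=-q-\beta\lambda_2,\quad\dot z=\nu-(1+2\lambda_1)z,\quad\dot\nu=-z,\tag{4.13}$$
with $\nu$ absent if $h$ is deleted. We always start with $p(0)\ge0$ and $q(0)=0$. Then $p\ge-2$ and $q\le0$ throughout, so
$$g_1-g_2\ge p-\theta(p)-\beta^2\ge-\beta^2.\tag{4.14}$$

Suppose that $\|x-x^*\|\le\varepsilon$ on $[t,t+1]$, and put $\bar\lambda=\int_t^{t+1}\lambda$. Integrating the first two equations of (4.13) gives $|\bar\lambda_1+\bar\lambda_2-2|\le3\varepsilon$ and $\beta|\bar\lambda_2-1|\le3\varepsilon$. Hence, for any multiplier law,
$$\|\bar\lambda-\mathbf1\|\le0.06.\tag{4.15}$$

The construction works in three stages. A large equality multiplier keeps $\lambda_1$ of order $R$ for a time of order $R$. This pushes $p$ to order $\sqrt R$, so the second constraint accumulates slack of order $R^{3/2}$. By (4.14), this imbalance is removed at speed at most $\beta^2$. The next three lemmas establish these stages in reverse order.

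Subtracting an affine function from $\psi$ only translates $u$. We therefore assume $\psi(\mathbf1)=0$ and $\nabla\psi(\mathbf1)=0$, so that $\psi\ge0$. Put
$$K=\max\{\psi(\lambda):\|\lambda-\mathbf1\|\le\tfrac12\},\qquad\sigma=u_1-u_2.$$
Only global trajectories need to be considered.

**Lemma 4.4.** *Consider a mirror law on (4.12), with or without $h$, and let $\sigma(0)\ge0$. Suppose that $\int_0^{t_0}(p-\theta(p))\,dt\ge S$, where $S\ge t_0$ and $S>8K+40(1+k)$. Then $\tau(\varepsilon)\ge S/(2\beta^2)$.*

**Proof:** Put $t=S/(2\beta^2)\ge t_0$. By (4.14), $\sigma(t)\ge S-\beta^2t=S/2$.

Suppose that $\tau(\varepsilon)<t$. Then (4.15) holds, and $\|g(x)\|\le1$ on $[t,t+1]$. On this interval, $v(s)=u(s)+kg(x(s))$ satisfies $\|v(s)-u(t)\|\le1+k$.

The point $\lambda'=\bar\lambda+(\frac14,-\frac14)$ is within $\frac12$ of $\mathbf1$. Since $v(s)\in\partial\psi(\lambda(s))$,
$$v(s)^\top(\lambda'-\lambda(s))\le\psi(\lambda')-\psi(\lambda(s))\le K.$$
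Also, $\int_t^{t+1}\|\lambda'-\lambda\|\le\|\lambda'\|+\bar\lambda_1+\bar\lambda_2\le5$. Integration gives
$$\sigma(t)/4=u(t)^\top(\lambda'-\bar\lambda)\le K+5(1+k),$$
which contradicts $\sigma(t)\ge S/2$. ∎

**Lemma 4.5.** *Let $0<P\le R\,\theta'(P)$ and $0<\kappa\le1$. If $\int_j^{j+1}\lambda_1\,dt\ge\kappa R$, then $p-\theta(p)\ge\kappa P/8-5$ on $[j+1,j+2]$.*

**Proof:** The function $w=p+2\ge0$ satisfies $\dot w\ge-w+\lambda_1\theta'(p)\ge-w$. If $p\ge P$ somewhere on $[j,j+1]$, then $w(j+1)\ge P/e$. Otherwise $\theta'(p)\ge P/R$ on that interval, and $w(j+1)\ge\kappa P/e$. In both cases $w\ge\kappa P/e^2$ on $[j+1,j+2]$. It remains to use $p-\theta(p)\ge w-5$. ∎

**Lemma 4.6.** *Consider a mirror law on (4.12), started from $x(0)=0$, $\nu(0)=R$ and $\lambda^0=(R,1)$. If $R$ exceeds an absolute constant, then $\int_j^{j+1}\lambda_1\,dt\ge R/50$ for at least $R/18$ integers $j\in[0,R/8-1]$.*

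**Proof:** The function $\psi^*(u)-u^\top\lambda^0$ is minimal at $u(0)$. By monotonicity of $\nabla\psi^*$, its time derivative is at most $(\lambda-\lambda^0)^\top g$. This gives the usual regret inequality
$$\int_0^t\lambda^\top g\ge\int_0^t(Rg_1+g_2).$$
Convexity in $x$ gives
$$\frac d{dt}\tfrac12(\|x-x^*\|^2+\nu^2)\le f(x^*)-f(x)-\lambda^\top g(x).$$
Combining the two inequalities,
$$\int_0^t\big(f(x)-f(x^*)+g_2+Rg_1\big)\le\tfrac12(\beta^2+R^2)\le R^2.$$
Here $f(x)-f(x^*)+g_2=\frac12p^2+p+\frac12(q+\beta)^2+\frac12z^2\ge-\frac12$, and $g_1\ge z^2-3$. Therefore $\int_0^tz^2\le R+4t$.

Put $N=\lfloor R/8\rfloor$, so that $N\ge R/9$ for large $R$. By the Cauchy-Schwarz inequality,
$$\int_0^N|z|\le\sqrt{N(R+4N)}<R/2.$$
Thus $\nu\ge R/2$ on $[0,N]$, and (4.13) gives $z\ge0$ there. Also $z\le R$, since $z^2+\nu^2$ is nonincreasing.

At least $R/18$ of the $N$ unit intervals satisfy $\int_j^{j+1}z\le9$. On each of them, Jensen's inequality gives $\int_j^{j+1}(1+z)^{-1}\ge1/10$. Integrating
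$$\frac d{dt}\ln(1+z)\ge\frac{R}{2(1+z)}-1-2\lambda_1$$
yields $2\int_j^{j+1}\lambda_1\ge R/20-1-\ln(1+R)$. This is at least $R/25$ for large $R$. ∎

**Theorem 4.7.** *There is an absolute constant $c>0$ with the following property. For every mirror law (4.5) with $r=2$, there is $R_0$, depending only on upper bounds for $K$ and $k$, such that the following hold for all $R\ge R_0$.*

1. *For every $0<\varepsilon\le1/200$, some problem (4.12), with its two inequalities suitably ordered, and some initial state in $\mathcal B_R$ give*
$$\tau(\varepsilon)\ge cR^{3/2}\varepsilon^{-2}.$$
2. *If $\psi$ is separable, one problem (4.12), independent of $R$ and of the law, gives $\tau(1/200)\ge cR^{3/2}/\ln R$ from some initial state in $\mathcal B_R$.*

**Proof:** Use the initial state of Lemma 4.6. The function $s\mapsto\psi(s,R+1-s)$ is convex, so its derivative is nonnegative at $s=R$ or negative at $s=1$. After interchanging the two constraints and their multipliers if necessary, we thus have $\sigma(0)\ge0$. For separable $\psi$, this follows from the normalization without any interchange.

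Suppose that $10^4\le P\le R\,\theta'(P)$. Lemmas 4.5 and 4.6 give
$$\int_0^{R/8+1}(p-\theta(p))\,dt\ge\frac R{18}\Big(\frac P{400}-5\Big)\ge\frac{RP}{9000}.$$
For large $R$, Lemma 4.4 applies and yields
$$\tau(\varepsilon)\ge\frac{RP}{18000\,\beta^2}.$$

For the first claim, choose a smooth nonincreasing $\theta'$ equal to $1$ on $(-\infty,1]$, to $R^{-1/2}$ on $[2,\sqrt R]$, and to $0$ beyond $\sqrt R+1$. Then $\theta\le3$, and $P=\sqrt R$ is admissible.

For the second claim, take $\beta=1/2$ and a fixed $\theta$ with $\theta'(p)=1/(p\ln^2p)$ for large $p$. This derivative is integrable at infinity, so $\theta\le3$ can be arranged. Then $P=\sqrt R/\ln R$ is admissible. ∎

The remaining lower bounds come from the same problem.

**Theorem 4.8.** *Fix a multiplier law and $\mu$. For large $R$ and $0<\varepsilon\le1/200$, the supremum of $\tau(\varepsilon)$ over a class and over $\mathcal B_R$ is as follows, with constants independent of $R$ and $\varepsilon$.*

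| Multiplier law | Class $\mathcal C_0$ | Subclass $\mathcal C_0'$ |
|---|---|---|
| (4.3) with all $\eta_i>0$, as in [12] | $\Theta(R^{3/2}\varepsilon^{-2})$ | $\Theta(R^{3/2}\varepsilon^{-2})$ |
| (4.3) with $\eta=0$ | $\Theta(R^{3/2}\varepsilon^{-2})$ | $\Theta(R\varepsilon^{-2})$ |
| Any mirror law (4.5) | $\Omega(R^{3/2}\varepsilon^{-2})$ | $\Omega(R\varepsilon^{-2})$ |
| Projected law (4.4) | $\Theta(R+\varepsilon^{-2})$ | $\Theta(R+\varepsilon^{-2})$ |

**Proof:** In view of Theorems 4.3 and 4.7, three lower bounds on $\mathcal C_0'$ remain. Use (4.12) without $h$, with the first choice of $\theta$ above.

(1) For any mirror law, start from $x(0)=(R,0,0)$ and $\lambda^0=\mathbf1$. Then $\sigma(0)=0$ and $p+2\ge Re^{-t}$. Lemma 4.4 applies with $t_0=1$ and $S=R/2$.

(2) For (4.3) with $\eta_1>0$, start from $x(0)=(1,0,R)$ and $\lambda^0=\mathbf1$. Since $|z(1)|\le R/e$,
$$\int_0^1(1+2\lambda_1)z^2=\tfrac12(R^2-z(1)^2)\ge0.4R^2.$$
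Let $M=\max_{[0,1]}\lambda_1\ge1$. Then
$$3(1+\eta_1)M^2\ge\int_1^{\lambda_1(1)}\frac{1+2s}{m_1(s)}\,ds=\int_0^1(1+2\lambda_1)g_1\,dt\ge0.4R^2-9M.$$
So $M\ge2\kappa R$ for some $\kappa\in(0,1]$ depending on $\eta_1$. As $\dot\lambda_1\ge-3/\eta_1$, we have $\lambda_1\ge\kappa R$ on $[1,\kappa\eta_1R/3]$. Lemma 4.5 with $P=\sqrt R$ then allows Lemma 4.4 to be used with $t_0=O(R)$ and $S$ of order $R^{3/2}$.

(3) For (4.4), start from $x(0)=0$. If $\lambda^0=(R,1)$, then $\dot\lambda_1\ge-3$, and (4.15) gives $\tau(\varepsilon)\ge R/6-1$.

If instead $\lambda^0=(\frac32,\frac12)$, then (4.7) gives $\|\lambda-\mathbf1\|^2\le\frac12+\beta^2<1$. The projection is therefore never active, and (4.14) gives $\lambda_1-\lambda_2\ge1-\beta^2t$. By (4.15), $1-\beta^2(\tau(\varepsilon)+1)\le0.1$, so $\tau(\varepsilon)\ge1/(2\beta^2)$. ∎

**Remark 4.9.** In the lower bounds for mirror laws, every $\lambda_i^0$ is at least $1$, so the delay is not caused by starting near the boundary. Raising the gain does not remove it, since dividing $\psi$ by a large constant only lowers $K$. The two active inequality gradients in (4.12) form an angle of order $\varepsilon$. Thus LICQ holds for each problem, but not uniformly in $\varepsilon$. The second part of Theorem 4.7 involves no such degeneration.

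## 5. AN EXAMPLE OF SLOW CONVERGENCE

The problem (4.12) depends on $\varepsilon$. We now show that the exponent in the rate $o(t^{-1/2})$ is also optimal for fixed problems.

**Theorem 5.1.** *For every integer $j\ge2$, there is a problem in $\mathbb R^2$ with one affine inequality, satisfying Assumptions 1–3 of [12] and strict complementarity, with the following property. Under (4.3), for a nonempty open set of initial states,*
$$\|x(t)-x^*\|=\Theta\big(t^{-j/(2j-2)}\big).$$

**Proof:** Let $\chi_1(b)=|b|^j$ and $\chi_2(b)=b^{2j}$ on $[-1,1]$, and let $H(s)=\frac12\max\{s,0\}^2$ for $s\le1$. Extend $\chi_1$ and $H$ by their tangent lines, and $\chi_2$ by its second-order Taylor polynomials. The function
$$F(a,b)=\tfrac12a^2+\chi_2(b)+H(a+\chi_1(b))$$
is strictly convex, grows quadratically and has a Lipschitz gradient. Hence $F^*$ is finite, continuously differentiable and $\alpha$-strongly convex for some $\alpha>0$.

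Take $f(x)=F^*(x)+x_2$, $g(x)=-x_2$, $\varphi=0$ and $T=I$. Since $\nabla F(0)=0$, we have $x^*=0$ and $\lambda^*=1$, and all the stated assumptions hold.

Put $b=\lambda-1$. For $0\le b\le1$, the Lagrangian is minimized at
$$\xi(b)=\nabla F(0,b)=(b^j,\ 3jb^{2j-1}).$$
Put $d=x-\xi(b)$, and consider the open region $0<b<b_0$, $\|d\|<b^{2j-1}$. Constants may now depend on $j$ and $\eta$. In this region, $\dot b=-m_1(\lambda)x_2$ lies between $-Cb^{2j-1}$ and $-cb^{2j-1}$. So $b$ decreases and cannot reach zero in finite time.

Strong convexity gives $\frac d{dt}\|d\|\le-\alpha\|d\|+\|\xi'(b)\|\,|\dot b|$ when $d\ne0$. At a point with $\|d\|=b^{2j-1}$, it follows that
$$\frac d{dt}\big(\|d\|-b^{2j-1}\big)\le-\alpha b^{2j-1}+Cb^{3j-2}+Cb^{4j-3}<0,$$
provided $b_0$ is small. The region is therefore forward invariant. Integration gives $b=\Theta(t^{-1/(2j-2)})$, and $\|x\|=\Theta(b^j)$. ∎

**Remark 5.2.** Theorem 5.1 contradicts [12, Theorem 4.5]. The proof given there rests on [12, Lemma 4.1], which states that the PAL is strongly concave in all multipliers. However, (4.1) is affine in $(\lambda,\nu)$.

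The objective above has a non-Lipschitz gradient, as [12] permits, but smooth data do not restore exponential convergence. Take $f=x^2/2$, $g=x$ and $\lambda(0)>0$. If $|x|$ were integrable, then $\ln\lambda+\eta\lambda$ would converge, so $\lambda\to\lambda_\infty>0$. The equation $\dot x=-x-\lambda$ would then give $x\to-\lambda_\infty$, a contradiction. This is the boundary effect described in [2].

## 6. CONCLUSIONS

For strongly convex problems with bounded data and a Slater margin, the dynamics of [12] has worst-case settling time of order $R^{3/2}\varepsilon^{-2}$. The projected dynamics needs only order $R+\varepsilon^{-2}$. When equality constraints are allowed, no mirror map on the inequality multipliers and no fixed proportional gain improves the first order. Without equality constraints and the composite term, the best achievable order is $R\varepsilon^{-2}$, and setting $\eta=0$ attains it.

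These bounds concern continuous time and the equations (4.2). They do not cover accelerated primal equations, time-varying gains, or multiplier laws that reset or discount accumulated slack.
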